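\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newcommand{\ME}{\mathsf{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}

\title[Sharp minimax constants in a change point model]{Sharp minimax constants for variance and autocovariance estimation in a semiparametric change point model with $m$-dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study equispaced regression with $n$ observations and stationary $m$-dependent errors, $m$ fixed. The signal is the sum of a continuous function, whose modulus of continuity at $(m+1)/n$ is at most $\omega$, and a step function with at most $K=o(n)$ jumps, of size at most $M=O(1)$ and more than $(m+1)/n$ apart. To first order, the bias of the difference-based variance estimator of Levine and Tecuapetla-G\'omez is at most $b_n=\omega^2/2+(m+1)KM^2/(2n)$. We ask how much of it can be removed when $\omega$, $K$ and $M$ are known.

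Let $n^{-1/2}\ll b_n\ll n^{-1/4}$. Over errors with a bounded fourth moment, the minimax root mean squared error for the variance is asymptotic to $b_n/2$. Over Gaussian errors of bounded variance it is asymptotic to $\omega^2/4+(m+1)KM^2/(4k^2n)$ whenever $KM^{2k+2}\ll\sqrt n\ll KM^{2k}$ for a fixed integer $k\ge1$. Thus the constant has infinitely many phase transitions. If the continuous part is negligible, the risk for the autocovariance at lag $h\le m$ is $1-h/(m+1)$ times the risk for the variance.

For Gaussian errors, $KM=O(\sqrt n)$ and $n^{-o(1)}\le\omega\ll\sqrt{\log n}$, the minimax risk for the variance is asymptotic to $\omega^2\log(\omega^{-2}\log n)/(8\log n)$. The lower bound rests on a random sequence of arbitrary length that has the joint moments of Gaussian white noise up to order $d$ and increments at most $(2+o(1))\sqrt d$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

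Suppose that we observe
\begin{equation}\label{eq.model}
y_i=f(i/n)+g(i/n)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $f$ is continuous on $[0,1]$ with $\int_0^1f=0$, $g$ is a right-continuous step function, and the errors are centered, stationary and $m$-dependent. The autocovariances $\gamma_h=\ME[\varepsilon_0\varepsilon_h]$ are needed to calibrate inference on $f$ and $g$, so they should be estimated without fitting the signal first. With $L=m+1$, \citet{LT} use
\begin{equation}\label{eq.db}
\wh\gamma_0=\frac1{2(n-L)}\sum_{i=1}^{n-L}(y_{i+L}-y_i)^2,\qquad
\wh\gamma_h=\wh\gamma_0-\frac1{2(n-h)}\sum_{i=1}^{n-h}(y_{i+h}-y_i)^2 .
\end{equation}
Their analysis involves the signal through conditions of the following type:
\begin{gather}
|f(x)-f(x')|\le\omega\quad\text{whenever }|x-x'|\le L/n,\label{eq.f}\\
g\text{ has at most $K$ jumps, of size at most $M$ and more than $L/n$ apart.}\label{eq.g}
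\end{gather}
They obtain $\sqrt n$ consistency for Gaussian errors when $\omega=o(n^{-1/4})$, $K=o(n^\epsilon)$ and $M=o(n^{-\epsilon})$. More generally, if $K=o(n)$, the bias of $\wh\gamma_0$ lies between $0$ and $(1+o(1))b_n$, where
\begin{equation}\label{eq.bn}
b_n=\frac{\omega^2}2+\frac{LKM^2}{2n}.
\end{equation}
Once $b_n\gg n^{-1/2}$, this bias dominates the error. We ask by what factor each of its two terms can be reduced, allowing all estimators.

Gapped differences for discontinuous signals were studied by \citet{TM}, and \citet{Chan} optimizes difference schemes for the long-run variance. When $f=0$ and the segments are long enough, the effect of the jumps is linear in the lag and can be regressed out; see \citet{MS} and \citet{HNX}. In this way \citet{Liu} obtain an unbiased estimator of $\gamma_0$ if every segment contains at least $m+2$ observations. Condition \eqref{eq.g} also admits segments with exactly $m+1$ observations, and our lower bounds for the jump term use them.

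The closest lower bounds concern independent Gaussian errors and determine rates. \citet{WBCL} show by moment matching that a H\"older mean of order $\alpha<1/4$ forces an error of order $n^{-2\alpha}$. For a mean vector with $K\gg\sqrt n$ nonzero entries of arbitrary size, $K<n/2$, the rate for the variance is $K/(n\log(K^2/n))$; see \citet{CCNT} and \citet{KG}. For bounded means, \citet{Kot} finds the rate $\log\log n/\log n$ with an estimator built on cumulants. We know of no earlier sharp constant for model \eqref{eq.model} in the regime where the signal dominates the error.

Our first contribution concerns the range $n^{-1/2}\ll b_n\ll n^{-1/4}$, with $m$ fixed, $K=o(n)$ and $M$ bounded. If only a fourth moment of the errors is controlled, then $\wh\gamma_0-b_n/2$ is asymptotically minimax (Theorem~\ref{th.free}). For Gaussian errors the two terms of \eqref{eq.bn} behave differently (Theorem~\ref{th.jump}). The first can still only be halved. Away from critical values of $(K,M)$, the second can be divided by $2k^2$ and by no more, where $2k$ is the order of the highest even power sum of the jumps that can exceed the noise level $\sqrt n$. Both results extend to every lag when the continuous part is negligible.

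Our second contribution concerns the variance under Gaussian errors when $KM=O(\sqrt n)$ and $f$ is rougher (Theorem~\ref{th.trend}). The minimax risk falls from $\omega^2/4$ to $\omega^2/12$ when $\omega$ crosses $n^{-1/8}$. We also find it exactly when $n^{-o(1)}\le\omega\ll\sqrt{\log n}$, a range that arises because $f$ is assumed only to be continuous. For the intermediate steps our bounds differ by a factor that is at most $2$ and tends to $1$.

Several ideas are borrowed. Pairing polynomial approximation with moment matching is due to \citet{LNS}, and \citet{CL} derive a sharp constant from it. Estimating a variance as the first root of a polynomial in deconvolved moments goes back to \citet{Lin}. \citet{WY} use Gauss quadrature in lower bounds for mixtures. The main new tool is Proposition~\ref{pr.seq}, since independent priors lose a factor $2$ under \eqref{eq.f}.

Section~\ref{sec.main} states the results, Section~\ref{sec.est} introduces the estimators, and Section~\ref{sec.lf} presents the least favorable continuous part. The proofs are in Appendices~\ref{app.A} and~\ref{app.B}.

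\section{Main results}\label{sec.main}

Throughout, $m\ge0$ is fixed and known, while $\omega$, $K$ and $M$ depend on $n$ and satisfy
\begin{equation}\label{eq.stand}
K=o(n),\qquad M=O(1).
\end{equation}
We write $a\ll b$ for $a=o(b)$ and $a\sim b$ for $a/b\to1$. Let $\mc S$ be the set of pairs $(f,g)$ in \eqref{eq.model} that obey \eqref{eq.f}--\eqref{eq.g}. Let $\mc E$ be the set of laws of centered, strictly stationary processes with $\ME\varepsilon_0^4\le3$ for which $(\varepsilon_i)_{i\le0}$ and $(\varepsilon_i)_{i>m}$ are independent. Let $\mc G\subset\mc E$ consist of the Gaussian laws, for which the moment condition reads $\gamma_0\le1$. For $\mc C\in\{\mc E,\mc G\}$ and $0\le h\le m$, put
\[
R_h(\mc C)=\inf_T\ \sup_{\mc S\times\mc C}\ \big\{\ME(T-\gamma_h)^2\big\}^{1/2},
\]
where $T$ ranges over all estimators.

\begin{theorem}\label{th.free}
Assume \eqref{eq.stand}.
\begin{enumerate}
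\item[(a)] If $n^{-1/2}\ll b_n\ll n^{-1/4}$, then $R_0(\mc E)\sim b_n/2$, and $\wh\gamma_0-b_n/2$ attains this risk. If also $\omega^2\ll KM^2/n$, then $R_h(\mc E)\sim(1-h/L)\,b_n/2$ for $0\le h\le m$.
\item[(b)] If $n^{-1/2}\ll b_n\ll1$, then every estimator of $\gamma_0$ that is a polynomial of degree at most two in the data has maximal absolute bias at least $(1-o(1))b_n/2$ over $\mc S\times\mc G$.
\end{enumerate}
\end{theorem}

By part (b), no choice of order, gap or weights in a difference scheme improves on the recentered $\wh\gamma_0$ to first order. For Gaussian errors, statistics of higher degree do.

\begin{theorem}\label{th.jump}
Assume \eqref{eq.stand}, $b_n\ll n^{-1/4}$ and one of the following:
\begin{enumerate}
\item[(i)] $k\ge1$ is a fixed integer and $KM^{2k+2}\ll\sqrt n\ll KM^{2k}$;
\item[(ii)] $K=n^{\kappa+o(1)}$ with $1/2<\kappa<3/4$, $M=n^{-o(1)}$, and
$k=\dfrac{(\kappa-1/2)\log n}{\log(M^{-2}\log n)}$.
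\end{enumerate}
Then
\[
R_0(\mc G)\sim\frac{\omega^2}4+\frac{(m+1)KM^2}{4k^2n}.
\]
If also $\omega^2\ll KM^2/(k^2n)$, then
\[
R_h(\mc G)\sim\frac{(m+1-h)KM^2}{4k^2n},\qquad h=0,\ldots,m.
\]
\end{theorem}

Case (ii) includes a constant bound $M$. Case (i) gives the following for polynomial sequences.

\begin{corollary}\label{cor}
Let $K=\lfloor n^\kappa\rfloor$, $M=n^{-\alpha}$ and $\omega=O(n^{-1/4})$, where $\alpha>0$, $\kappa<1$ and $1/2<\kappa-2\alpha<3/4$. Suppose that $(2\kappa-1)/(4\alpha)$ is not an integer, and let $k$ be its integer part. Then, for $0\le h\le m$,
\[
R_h(\mc G)\sim\frac{m+1-h}{4k^2}\,n^{\kappa-2\alpha-1},
\]
and the maximal risk of $\wh\gamma_h$ is asymptotically $2k^2$ times as large.
\end{corollary}

\begin{remark}
For $m\ge1$ the formula of Theorem~\ref{th.jump} cannot continue beyond the order $n^{-1/4}$. Take $\omega=0$ and Gaussian errors. Let $d_i=y_{i+1}-y_i$, let $J$ be the sum of the squared jumps, and let bars denote averages over $i$. By \eqref{eq.g}, $\ME d_i\,\ME d_{i+1}=0$. The Gaussian fourth moment formula then shows that
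\[
V=\big(\overline{d_i^2}\big)^2+2\big(\overline{d_id_{i+1}}\big)^2-\overline{d_i^2d_{i+1}^2}
\]
satisfies $\ME|V-(J/n)^2|=O(n^{-1/2})$. Since $(\sqrt{V_+}-J/n)^2\le|V-(J/n)^2|$, the estimator $\wh\gamma_h-(L-h)\sqrt{V_+}/2$ has risk $O(n^{-1/4})$.
\end{remark}

We turn to rougher continuous parts. Let $H_j$ be the monic Hermite polynomials, orthogonal under $N(0,1)$, and let $z_k$ be the largest zero of $H_{k+1}$. Then $z_1^2=1$, $z_2^2=3$ and $z_k^2\sim4k$ as $k\to\infty$; see \citet[Section~6.32]{Sz}.

\begin{theorem}\label{th.trend}
Assume \eqref{eq.stand} and $KM=O(\sqrt n)$.
\begin{enumerate}
\item[(a)] If $\omega^{2k+2}\ll n^{-1/2}\ll\omega^{2k}$ for a fixed integer $k\ge1$, then
\[
(c_k-o(1))\,\frac{\omega^2}{4z_k^2}\le R_0(\mc G)\le(1+o(1))\,\frac{\omega^2}{4z_k^2},
\]
where $c_1=c_2=1$, $c_k\ge1/2$ for all $k$, and $c_k\to1$ as $k\to\infty$.
\item[(b)] If $n^{-o(1)}\le\omega\ll\sqrt{\log n}$, then
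\[
R_0(\mc G)\sim\frac{\omega^2}{8\log n}\,\log\frac{\log n}{\omega^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine the constant in Theorem~\ref{th.trend}(a) for a fixed $k\ge3$, at the critical values $KM^{2k}\asymp\sqrt n$ or $\omega^{2k}\asymp n^{-1/2}$, or at lags $h\ge1$ when the continuous part is not negligible. The case in which both $\omega\gg n^{-1/8}$ and $KM\gg\sqrt n$ is also left open. Condition \eqref{eq.f} restricts the modulus of $f$ at one scale, and a restriction at all scales may lead to smaller constants. All results are asymptotic, and our estimators use the bounds that define $\mc S$.
\end{remark}

\section{Asymptotic properties of corrected difference-based estimators}\label{sec.est}

Let $D_i=y_{i+L}-y_i$ and $\theta_i=\ME D_i$. Write $\av{a_i}$ for the average over $1\le i\le n-L$, so that $2\wh\gamma_0=\av{D_i^2}$. Let $[x]_a$ be the point of $[-a,a]$ nearest to $x$. Put $\bar M=M+\omega$ and
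\[
\beta_k=\omega^2+\frac{LK\bar M^2}{k^2(n-L)}.
\]
Since $K=o(n)$, we have $\beta_k\sim\omega^2+LKM^2/(k^2n)$ uniformly in $k\ge1$. In particular $\beta_1\sim2b_n$.

For a polynomial $P$ and $t\in\mathbb R$, define
\[
P_t=\sum_{j\ge0}\frac{(t/2)^j}{j!}\,P^{(2j)}.
\]
Then $(P_t)_{t'}=P_{t+t'}$, and $P_t(x)=\ME P(x+\sqrt tZ)$ for $t\ge0$ and $Z$ standard normal. For Gaussian errors it follows that $\ME P_{-t}(D_i)=P_{2\gamma_0-t}(\theta_i)$. Both corrections use this identity.

\subsection{On the correction for the jumps}
With $T_{2k}$ the Chebyshev polynomial, take
\begin{equation}\label{eq.cheb}
P(x)=\frac{\bar M^2}{k^2}\sin^2\Big(k\arcsin\frac x{\bar M}\Big)
=\frac{\bar M^2}{2k^2}\Big\{1-(-1)^kT_{2k}\Big(\frac x{\bar M}\Big)\Big\}.
\end{equation}
This polynomial behaves like $x^2$ near zero, yet it is at most $\bar M^2/k^2$ at any admissible jump. Define
\[
\widetilde\gamma_0=\wh\gamma_0+\tfrac12\big[\av{P_{-2\wh\gamma_0}(D_i)}-\beta_k/2\big]_{2\beta_1},
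\qquad
\widetilde\gamma_h=\wh\gamma_h+(1-h/L)(\widetilde\gamma_0-\wh\gamma_0).
\]

\begin{exam}
For $k=1$ we get $\widetilde\gamma_0=\wh\gamma_0-\beta_1/4$. For $k=2$ we have $P(x)=x^2-x^4/\bar M^2$ and, apart from the truncation,
\[
\widetilde\gamma_0=\wh\gamma_0-\frac{\av{D_i^4}-3\av{D_i^2}^2}{2\bar M^2}-\frac{\beta_2}4 .
\]
\end{exam}

\begin{proposition}\label{pr.jump}
Assume \eqref{eq.stand} and $\omega^2\le M^2\sqrt{K/n}$. Let the integers $k=k_n\ge1$ satisfy $k^{24}K/n\to0$ and
\begin{equation}\label{eq.U}
\frac K{\sqrt n}\Big(\frac{M^2}{Ck}\Big)^k\to\infty\quad\text{for every }C>0.
\end{equation}
Then the maximal risk of $\widetilde\gamma_0$ over $\mc S\times\mc G$ is at most $(1+o(1))\beta_k/4$.
\end{proposition}

\subsection{On the correction for the continuous part}
Fix $\eta\in(0,1)$. Put $v=\omega^2/z_k^2$, $\tau=(2k-1)!!\,(\eta v)^k$ and
\begin{equation}\label{eq.herm}
P(x)=\frac{v^{k+1}H_{k+1}(x/\sqrt v)^2}{x^2-\omega^2}.
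\end{equation}
This is a monic polynomial of degree $2k$ with all its roots in $[-\omega,\omega]$. Let $\wh t$ be the smallest $t\in[0,2]$ with $\av{P_{-t}(D_i)}\le\tau/2$, and let $\wh t=2$ if there is none. Define
\[
\check\gamma_0=\wh\gamma_0+\tfrac12\big[\,\wh t+v/2-2\wh\gamma_0\big]_{2\beta_1}.
\]

\begin{proposition}\label{pr.trend}
Assume \eqref{eq.stand} and $KM=O(\sqrt n)$. Let the integers $k=k_n\ge1$ satisfy $\omega^2=O(k)$ and
\begin{equation}\label{eq.U2}
\sqrt n\Big(\frac{\omega^2}{Ck}\Big)^k\to\infty\quad\text{for every }C>0.
\end{equation}
Then the maximal risk of $\check\gamma_0$ over $\mc S\times\mc G$ is at most $(1+2\eta+o(1))\,\omega^2/(4z_k^2)$.
\end{proposition}

\section{A least favorable continuous part}\label{sec.lf}

A law that has the first $d=2k+1$ moments of $N(0,1)$ must reach both $-z_k$ and $z_k$, by the classical theory of Gauss quadrature. Independent variables with such a law can therefore differ by $2z_k\sim2\sqrt{2d}$. For dependent variables, the same fact applied to $(X_1-X_2)/\sqrt2$ forces only a difference of $\sqrt2z_k\sim2\sqrt d$. The smaller value can be attained, to first order, at all neighboring pairs of an arbitrarily long sequence.

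\begin{proposition}\label{pr.seq}
Let $d,L\ge1$ and $n\ge2$ be integers, and let $Z\sim N(0,I_n)$. There is a random vector $X\in\mathbb R^n$, independent of $Z$ and with the same joint moments as $Z$ up to order $d$, such that
\[
|X_i-X_j|\le B_d:=2\sqrt{d+1}+\sqrt2\log\{4\cdot10^{24}L^2(d+1)\}\qquad\text{whenever }|i-j|\le L,
\]
and, for all $0<\rho<1$,
\[
\chi^2\big(\rho X+\sqrt{1-\rho^2}\,Z\ \big\|\ Z\big)\le\exp(n\rho^{2d+2})-1 .
\]
\end{proposition}

Here $\chi^2(\cdot\|\cdot)$ is the chi-square divergence between two laws. The proof removes all configurations with a large increment from the Gaussian measure, and then restores the moments on intervals of increasing length. It uses a restricted range inequality of the type in \citet{MhS}, the induction behind the local lemma of \citet{EL}, and a partial resummation of a cluster expansion in the spirit of \citet{Pen}. The numerical constant has not been optimized.

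\appendix

\section{Proofs of the propositions and theorems}\label{app.A}

We write $\|\cdot\|$ for the $L^2$ norm. Constants $C$ may depend on $m$, on $\eta$ and on the bounds implicit in the assumptions. They do not depend on $n$, $k$, the signal or the error law.

By \eqref{eq.g}, each $\theta_i$ involves at most one jump, and each jump enters at most $L$ of the $\theta_i$. Hence
\begin{equation}\label{eq.theta}
|\theta_i|\le\bar M\ \text{ for all }i,\qquad|\theta_i|\le\omega\ \text{ for all but at most $LK$ indices.}
\end{equation}
Put $u=2(\gamma_0-\wh\gamma_0)$. The $D_i$ are $(2m+1)$-dependent, so on $\mc S\times\mc E$,
\begin{equation}\label{eq.u}
-\beta_1\le\ME u=-\av{\theta_i^2}\le0,\qquad\|u-\ME u\|\le C(1+\bar M)n^{-1/2}.
\end{equation}
Twice the error of an estimator $\wh\gamma_0+\frac12[S]_{2\beta_1}$ equals $[S]_{2\beta_1}-u$. If $|u|>2\beta_1$, its absolute value is at most $2|u|\le4|u-\ME u|$. Thus
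\begin{equation}\label{eq.trunc}
\big|[S]_{2\beta_1}-u\big|\le\min\{|S-u|,4\beta_1\}\,\ind\{|u|\le2\beta_1\}+4|u-\ME u|.
\end{equation}

Let $J$ be the sum of the squared jumps, and suppose that $\bar M=O(1)$. For $1\le h\le L$, all but boundedly many jumps enter exactly $h$ differences of lag $h$. Therefore
\begin{equation}\label{eq.lag}
\Big\|\wh\gamma_h-\gamma_h-\frac{(L-h)J}{2n}\Big\|\le C\Big(\omega^2+\frac{KM\omega}n+n^{-1/2}\Big),\qquad0\le h\le m.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr.jump}]
On $[-\bar M,\bar M]$ the polynomial \eqref{eq.cheb} satisfies $0\le P(x)\le\min\{x^2,\bar M^2/k^2\}$. So \eqref{eq.theta} gives $0\le\av{P(\theta_i)}\le\beta_k$.

Markov's inequality \citep{Riv} states that $\max|p'|\le d^2\max|p|$ on $[-1,1]$ for polynomials of degree at most $d$. It yields $|P^{(j)}|\le(4k^2/\bar M)^j\bar M^2/k^2$ on $[-\bar M,\bar M]$. We also have $P''(0)=2$, $\av{|\theta_i|}\le\sqrt{\beta_1}$ and $\beta_1/\bar M^2\le C\sqrt{K/n}$. Hence, if $|u|\le2\beta_1$ and $n$ is large,
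\begin{align*}
\big|\av{P_u(\theta_i)}-\av{P(\theta_i)}-u\big|
&\le\frac{|u|}2\,\frac{64k^4}{\bar M}\sqrt{\beta_1}+\frac{\bar M^2}{k^2}\sum_{j\ge2}\frac1{j!}\Big(\frac{8k^4|u|}{\bar M^2}\Big)^j\\
&\le C\beta_1\big\{k^4(K/n)^{1/4}+k^6(K/n)^{1/2}\big\}.
\end{align*}
This is $o(\beta_k)$, because $\beta_1\le k^2\beta_k$ and $k^{24}K/n\to0$.

On the same event $0\le2\wh\gamma_0\le3$, so $|\av{P_{-2\wh\gamma_0}(D_i)}-\av{P_u(\theta_i)}|\le e_P$, with $e_P$ as in Lemma~\ref{lem.stoch} for $\theta_i'=\theta_i$. The absolute values of the coefficients of $T_{2k}$ sum to at most $6^k$, and $M\le\bar M=O(1)$. The lemma and \eqref{eq.U} give
\[
\|e_P\|+n^{-1/2}\le n^{-1/2}M^2(Ck/M^2)^k=o\big(KM^2/(k^2n)\big).
\]
Now \eqref{eq.u} and \eqref{eq.trunc} show that $2\|\widetilde\gamma_0-\gamma_0\|\le\beta_k/2+o(\beta_k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.trend}]
Apply Lemma~\ref{lem.stoch} with $\theta_i'=f((i+L)/n)-f(i/n)$. This is allowed because $\av{|\theta_i-\theta_i'|}\le CKM/n$. The polynomial \eqref{eq.herm} is monic with roots in $[-\omega,\omega]$, so
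\[
\|e_P\|\le C^kn^{-1/2}(\sqrt k+\omega)^{2k}\le n^{-1/2}(Ck)^k.
\]
Since $v\ge\omega^2/(Ck)$ and $(2k-1)!!\ge(k/e)^k$, we have $\tau\ge(\omega^2/C)^k$. By \eqref{eq.U2}, $k\|e_P\|/\tau\to0$.

Suppose that $e_P<\tau/2$. By Lemma~\ref{lem.herm}, $\av{P_{-t}(D_i)}$ is below $\tau/2$ at $t=2\gamma_0$, and above $\tau/2$ for $0\le t\le2\gamma_0-(1+\eta)v$. Hence $|\wh t+v/2-2\gamma_0|\le(1/2+\eta)v$. By \eqref{eq.u}, \eqref{eq.trunc} and Chebyshev's inequality,
\[
2\|\check\gamma_0-\gamma_0\|\le(1/2+\eta)v+8\beta_1\|e_P\|/\tau+C\sqrt{k/n}.
\]
Condition \eqref{eq.U2} and $\omega^2=O(k)$ imply $\sqrt{k/n}=o(v)$. They also imply $\beta_1=O(\omega^2)=O(kv)$, because $KM^2/n=O(n^{-1/2})$. So the last two terms are $o(v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.seq}]
We work with $n$ consecutive blocks of $L$ coordinates each, and keep only the first $n$ coordinates at the end. Here $\ME$ refers to the standard Gaussian measure. An \emph{edge} is a pair of adjacent blocks. An \emph{interval} $I$ is a run of at least two blocks, and $\ell(I)$ is its number of edges. Let $\ind_e$ be the indicator that two coordinates in the blocks of $e$ differ by more than $B_d$. Put
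\[
\epsilon_0=10^{-24},\qquad a_\ell=10^{-3-3\ell}\,\ell^{-2}.
\]

\emph{Step 1: one edge.} Let $p$ be a polynomial of degree at most $d$, and let $G\ge0$ be a function that does not depend on the blocks of $e$. Then
\begin{equation}\label{eq.rr}
\ME\big[|p|\,\ind_e\,G\big]\le\epsilon_0\,\ME\big[|p|\,G\big].
\end{equation}
Indeed, $e$ contains at most $2L^2$ pairs of coordinates. For each pair, apply Lemma~\ref{lem.rr} with $a=B_d/\sqrt2$ to the variable $(x_i-x_j)/\sqrt2$, keeping the orthogonal directions fixed. This gives the factor $\epsilon_0/(2L^2)$.

\emph{Step 2: form of the density.} The density of $X$ with respect to the Gaussian measure will be
\[
F=\prod_e(1-\ind_e)\prod_I(1+w_I),
\]
where $w_I$ depends only on the blocks of $I$ and $|w_I|\le a_{\ell(I)}$. Then $F\ge0$, and the bound on the increments holds wherever $F>0$. Since $\sum_\ell(\ell+2)a_\ell<10^{-5}$,
\begin{equation}\label{eq.half}
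\text{any product of terms $1+w_I$ over intervals meeting a given edge lies in }[1/2,2].
\end{equation}

Call the functions $-\ind_e$ and $w_I$ \emph{factors}, attached to the intervals $e$ and $I$. For an interval $J$, let $u_J$ be the sum, over all sets of factors within $J$ that cover every edge of $J$, of the product of these factors. Expand $F$, and split each set of factors into connected components, two factors being linked if they share a block. This gives
\begin{equation}\label{eq.poly}
F=\sum_\Gamma\prod_{J\in\Gamma}u_J,
\end{equation}
where $\Gamma$ ranges over collections of pairwise disjoint intervals.

We shall choose the $w_J$ so that each $u_J$ is orthogonal to all polynomials of degree at most $d$. Then only $\Gamma=\emptyset$ contributes to $\ME[pF]$ for such $p$. So $F$ is a probability density with the required moments.

We use induction on $\ell=\ell(J)$. For a set $U$ of edges of $J$, write $G_U=\prod_{e\in U}(1-\ind_e)$. Let $E$ be the set of all edges of $J$, and put $W=\prod_{I\subsetneq J}(1+w_I)$. Every set of factors within $J$ that contains $w_J$ covers $J$. Hence
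\[
u_J=u_J^\circ+w_JWG_E,
\]
where $u_J^\circ$ collects the covering sets without $w_J$. Both $u_J^\circ$ and $W$ are already defined. We claim that, for every polynomial $p$ of degree at most $d$ in the coordinates of $J$,
\begin{equation}\label{eq.claim}
\ME|p\,u_J^\circ|\le a_\ell\,\ME\big[|p|\,WG_E\big].
\end{equation}
Given this, the functional $p\mapsto-\ME[p\,u_J^\circ]$ has norm at most $a_\ell$ on a subspace of the $L^1$ space with weight $WG_E$. By the Hahn--Banach theorem it is represented by a function $w_J$ with $|w_J|\le a_\ell$, which completes the induction. Steps 3 and 4 prove \eqref{eq.claim}.

\emph{Step 3: several edges.} Write $Q(G)=\ME[|p|WG]$. By \eqref{eq.rr} and \eqref{eq.half}, $Q(\ind_eG)\le4\epsilon_0Q(G)$ whenever $G\ge0$ does not depend on the blocks of $e$.

Induction on $|U|$ shows that $Q(\ind_eG_U)\le8\epsilon_0Q(G_U)$ for $e\notin U$. Indeed, if $U'$ is $U$ without the at most two edges adjacent to $e$, then
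\[
Q(\ind_eG_U)\le Q(\ind_eG_{U'})\le4\epsilon_0Q(G_{U'})\le4\epsilon_0(1-8\epsilon_0)^{-2}Q(G_U).
\]
In particular, deleting one edge from $U$ at most doubles $Q(G_U)$.

Let $S\subset E$. It contains at least $|S|/2$ pairwise disjoint edges, and the set $U$ of edges disjoint from all edges of $S$ omits at most $3|S|$ edges of $E$. Therefore
\begin{equation}\label{eq.S}
Q\Big(G_{E\setminus S}\prod_{e\in S}\ind_e\Big)\le(4\epsilon_0)^{|S|/2}Q(G_U)\le(16\sqrt{\epsilon_0})^{|S|}Q(G_E)\le a_1^{|S|}Q(G_E).
\end{equation}
For $\ell=1$ we have $u_J^\circ=-\ind_e$, so this proves \eqref{eq.claim}.

\emph{Step 4: resummation.} Let $\ell\ge2$. Order the factors within $J$ totally, so that a factor ending further to the right ranks higher, and $-\ind_e$ ranks lowest among the factors covering $e$. To a covering set without $w_J$ assign a chain $(\varphi_1,\ldots,\varphi_t)$ as follows. Let $e_1$ be the first edge of $J$. Let $\varphi_s$ be the highest member of the set that covers $e_s$, and let $e_{s+1}$ be the edge following the last edge of $\varphi_s$. Stop at the end of $J$. Since $w_J$ is excluded, $t\ge2$.

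Fix a chain that occurs. The sets producing it are exactly those that contain it and, for each $s$, contain no factor that covers $e_s$ and outranks $\varphi_s$. All other factors are free to be included or not. The sum over these sets is therefore
\[
\prod_{s=1}^t\varphi_s\prod_{\varphi\text{ free}}(1+\varphi).
\]
Every $-\ind_e$ outside the chain is free, and every $w_I$ that is not free covers one of $e_1,\ldots,e_t$. Let $S$ be the set of edges $e$ with $-\ind_e$ in the chain. By \eqref{eq.half}, the last display is bounded in absolute value by
\[
2^t\,W\,G_{E\setminus S}\prod_{e\in S}\ind_e\prod_{w_I\text{ in the chain}}a_{\ell(I)}.
\]
By \eqref{eq.S}, the chain contributes at most $Q(G_E)\prod_s2a_{\ell(\varphi_s)}$ to $\ME|p\,u_J^\circ|$.

Let $j_s$ be the number of edges from $e_s$ to the end of $\varphi_s$, so that $j_1+\cdots+j_t=\ell$. Given these numbers, $\varphi_s$ has a prescribed right end and at least $j_s$ edges. The sum of $2a_{\ell(\varphi_s)}$ over its possible choices is at most $5a_{j_s}$. Moreover,
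\[
\sum_{0<j<l}\frac1{j^2(l-j)^2}\le\frac2{l^2}\sum_{0<j<l}\Big\{\frac1{j^2}+\frac1{(l-j)^2}\Big\}\le\frac7{l^2}.
\]
Consequently
\[
\sum_{t\ge2}\ \sum_{j_1+\cdots+j_t=\ell}\ \prod_s5a_{j_s}\le10^{-3\ell}\ell^{-2}\sum_{t\ge2}7^{t-1}(0.005)^t\le a_\ell,
\]
which proves \eqref{eq.claim}.

\emph{Step 5: the divergence.} By \eqref{eq.rr} with $p=1$, $\|\prod_{e\in S}\ind_e\|\le\epsilon_0^{|S|/4}=a_1^{|S|}$. The lengths of the factors in a covering set of $J$ sum to at least $\ell$. Writing $|J|=\ell+1$ for the number of blocks, we get
\[
\|u_J\|\le10^{-3\ell}\prod_{\varphi\text{ within }J}\big\{1+10^{-3}\ell(\varphi)^{-2}\big\}\le(2\cdot10^{-3})^\ell\le18^{-|J|}.
\]
Let $\mathsf O$ be the Ornstein--Uhlenbeck operator, which multiplies Hermite polynomials of total degree $j$ by $\rho^j$. By \eqref{eq.poly}, the relative density of $\rho X+\sqrt{1-\rho^2}Z$ is $\mathsf OF=\sum_\Gamma\prod_{J\in\Gamma}\mathsf Ou_J$. Here $\ME\,\mathsf Ou_J=0$ and $\|\mathsf Ou_J\|\le\rho^{d+1}18^{-|J|}$.

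Expand $\ME(\mathsf OF)^2$ over pairs $(\Gamma,\Gamma')$, and split the intervals of each pair into connected components. The expectation factorizes over the components, and it vanishes if some component is a single interval. The intervals within $\Gamma$ are disjoint, and so are those within $\Gamma'$. By the Cauchy--Schwarz inequality, any other component with union $J$ therefore contributes at most $\rho^{2d+2}18^{-|J|}$ in absolute value. There are at most $9^{|J|}$ such components, because in each of the two collections a block is uncovered, starts an interval or continues one. Hence
\[
\ME(\mathsf OF)^2\le\prod_J\big(1+\rho^{2d+2}2^{-|J|}\big)\le\exp(n\rho^{2d+2}).
\]
Discarding coordinates does not increase the divergence.
\end{proof}

The minimax lower bounds use the following standard fact. Consider two random signals, each in $\mc S$ with probability tending to one and each added to independent errors with a fixed law in $\mc C$. Suppose that the two values of $\gamma_h$ differ by $\Delta$, and that the two laws of the data are at total variation distance $o(1)$. Then
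\begin{equation}\label{eq.lecam}
R_h(\mc C)\ge(1-o(1))\,\Delta/2.
\end{equation}
To see this, condition the signals on $\mc S$, and integrate $(T-\gamma_h)^2+(T-\gamma_h')^2\ge\Delta^2/2$ against the minimum of the two laws.

For a sequence $(a_j)_{j=1-m}^n$, let $(\Sigma a)_i=a_{i-m}+\cdots+a_i$. We need four observations.
\begin{enumerate}
\item[(S1)] If the $a_j$ are i.i.d.\ and centered with variance $v$, then $\Sigma a$ is stationary and $m$-dependent, with autocovariance $(L-h)v$ at lag $h\le m$.
\item[(S2)] Suppose that $|a_j|\le M$, and that the nonzero terms number at most $K/2$ and are more than $2L$ apart. Then $\Sigma a$ is sampled from a function obeying \eqref{eq.g}. For each nonzero $a_j$, place change points at $(j-3/4)/n$ and $(j+m+3/4)/n$.
\item[(S3)] If $|x_i-x_{i'}|\le\omega$ for $|i-i'|\le L$, then the linear interpolant $f$ of $(x_i)$, constant on $[0,1/n]$, obeys \eqref{eq.f}. Indeed, $f(x)-f(x')$ is affine on each grid square, and the strip $|x-x'|\le L/n$ cuts these squares only along diagonals. The constant $\int f$ can be moved to $g$.
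\item[(S4)] If $|a_j|\le\omega$ and the nonzero terms are at least $2L$ apart, then (S3) applies to $\Sigma a$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th.free}]
The upper bounds in (a) follow from \eqref{eq.u} and, for $\wh\gamma_h-(1-h/L)b_n/2$, from \eqref{eq.lag}. In the lower bounds we omit the jumps when $K\le\sqrt n$, since their share of $b_n$ is then negligible.

(a) Fix $\eta\in(0,1)$. We first choose random sites for the jumps. Let $U_j$ be i.i.d.\ Bernoulli with mean $p_0=(1-\eta)K/(2n)$, and put $A_j=U_j\prod_{i=1}^{2L}(1-U_{j-i})$. The sites with $A_j=1$ are more than $2L$ apart, and with probability tending to one there are at most $K/2$ of them. Also $p:=\ME A_j\sim p_0$.

Next we choose sites for the continuous part. Mark the integers independently with probability $1/r$. Put $A_j'=1$ if there is no mark strictly between $j$ and $j+2L$, and the distance from $j$ to the last mark at or before $j$ is a multiple of $2L$ not exceeding $r^2$. Otherwise put $A_j'=0$. The sites with $A_j'=1$ are at least $2L$ apart, and
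\[
p':=\ME A_j'=(1-1/r)^{2L-1}\sum_{0\le2Lt\le r^2}r^{-1}(1-1/r)^{2Lt}\longrightarrow\frac1{2L}\qquad(r\to\infty).
\]
Fix $r$ with $p'\ge(1-\eta)/(2L)$. Both $A$ and $A'$ are stationary and finitely dependent, with ranges that do not depend on $n$.

Let $\sigma^2=1/(4L)$, and let $\nu$ be a symmetric law on $[-M,M]$. Put
\begin{equation}\label{eq.Y}
Y_j=A_j\xi_j+\sigma Z_j,\qquad Y_j'=A_j'\xi_j'+\sigma Z_j',
\end{equation}
where $\xi_j\sim\nu$, $\xi_j'$ is uniform on $\{-\omega,\omega\}$, $Z_j$ and $Z_j'$ are standard normal, and all ingredients are independent. By (S1)--(S4), $y=\Sigma(Y+Y')$ follows \eqref{eq.model} with Gaussian errors of variance $1/2$, and its signal is in $\mc S$ with probability tending to one.

We apply Lemma~\ref{lem.env} to $Y$, with $V=A$. By Lemma~\ref{lem.mom}, $c(A_j)\le CM^2|A_j-p|\le CM^2(U_j+p_0)$, so we may take $\lambda=2Cp_0M^2$. For $Y'$, with $V=A'$, we may take $\lambda=C\omega^2$. In both cases $n\lambda^4=O(nb_n^4)\to0$. Thus, uniformly in $\nu$,
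\begin{equation}\label{eq.iid}
\begin{gathered}
\text{$Y$ and $Y'$ are within $o(1)$ in total variation}\\
\text{of i.i.d.\ sequences with the same marginals.}
\end{gathered}
\end{equation}

Take $\nu$ uniform on $\{-M,M\}$. As the second hypothesis take the zero signal, with errors equal to the moving sums of the two independent i.i.d.\ sequences in \eqref{eq.iid}. Their fourth moment tends to $3/4$, so their law is eventually in $\mc E$. The values of $\gamma_h$ differ by
\[
(L-h)(pM^2+p'\omega^2)\ge(1-\eta-o(1))(1-h/L)\,b_n .
\]
Apply \eqref{eq.lecam} and let $\eta\to0$.

(b) In \eqref{eq.Y}, again with $\nu$ uniform on $\{-M,M\}$, replace $A$ and $A'$ by the indicators of independent, uniformly chosen residue classes modulo $l=\lceil2(n+m)/(K-2)\rceil$ and modulo $2L$. For large $n$ the signal is then always in $\mc S$. The sequence $Y+Y'$ is centered and uncorrelated, with variance $2\sigma^2+M^2/l+\omega^2/(2L)$.

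A polynomial of degree at most two therefore has the same expectation as it has for the zero signal with errors $\Sigma a$, where the $a_j$ are i.i.d.\ normal with this variance. The two values of $\gamma_0$ differ by $LM^2/l+\omega^2/2\sim b_n$. So the absolute bias is at least half of this at some parameter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.jump} and Corollary~\ref{cor}]
Fix $\eta\in(0,1)$. In case (i) put $k_-=k_+=k$. In case (ii) put $k_\pm=\lfloor(1\pm\eta)k\rfloor$ and $\Lambda=\log(M^{-2}\log n)$. There $\Lambda\to\infty$, $k\to\infty$ and $\log(Ck_\pm/M^2)=\Lambda-\log\Lambda+O(1)$ for each $C>0$, so that
\[
k_\pm\log(Ck_\pm/M^2)\sim(1\pm\eta)(\kappa-1/2)\log n .
\]
In both cases $k_-$ satisfies \eqref{eq.U} and $k_-^{24}K/n\to0$, while
\begin{equation}\label{eq.Lw}
\frac K{\sqrt n}\Big(\frac{CM^2}{k_+}\Big)^{k_++1}\to0\quad\text{for every }C>0.
\end{equation}

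\emph{Upper bound.} For those $n$ with $\omega^2\le M^2\sqrt{K/n}$, use Proposition~\ref{pr.jump} with $k_-$. For the other $n$ we have $\beta_1\sim\omega^2\sim\beta_{k_-}$, and we use $\wh\gamma_0-\beta_1/4$ and \eqref{eq.u}. Either way $R_0(\mc G)\le(1+o(1))\beta_{k_-}/4$.

If $\omega^2\ll KM^2/(k^2n)$, the first alternative applies, and the right side of \eqref{eq.lag} is $o(\beta_{k_-})$. Hence $\|\widetilde\gamma_h-\gamma_h-(1-h/L)(\widetilde\gamma_0-\gamma_0)\|=o(\beta_{k_-})$, which gives the upper bound at lag $h$.

\emph{Lower bound.} Take $\nu_0$ and $\nu_1$ from Lemma~\ref{lem.pair} with $k_+$, and put $\Delta=pM^2/k_+^2$. The first hypothesis is $y=\Sigma(Y+Y')$, with \eqref{eq.Y} and $\nu=\nu_1$. In the second hypothesis take
\[
Y_j=A_j\xi_j+(\sigma^2+\Delta)^{1/2}Z_j\ \text{ with }\xi_j\sim\nu_0,\qquad Y_j'=(\sigma^2+p'\omega^2)^{1/2}Z_j' .
\]
Both error laws are eventually in $\mc G$. Statement \eqref{eq.iid} survives the addition of independent i.i.d.\ noise, so it suffices to compare the i.i.d.\ versions.

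By Lemmas~\ref{lem.mom} and~\ref{lem.pair}, $n$ times the sum of the two marginal divergences is at most
\[
Cn\omega^8+Cn(pM^2)^4+np^2(CM^2/k_+)^{2k_++2}.
\]
This tends to zero by $b_n\ll n^{-1/4}$ and \eqref{eq.Lw}. The values of $\gamma_h$ differ by $(L-h)(\Delta+p'\omega^2)$, so \eqref{eq.lecam} gives
\[
R_h(\mc G)\ge(1-\eta-o(1))(1-h/L)\,\beta_{k_+}/4 .
\]
Let $\eta\to0$. The corollary follows from case (i) and \eqref{eq.lag}, since $J=KM^2$ is attainable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.trend}]
(a) The upper bound is Proposition~\ref{pr.trend} with $\eta\to0$. For $k=1$, the lower bound is the preceding one with the jumps omitted.

For $k\ge2$ we use a random sequence $X$ with $|X_i-X_j|\le B$ for $|i-j|\le L$. Put $\delta=\omega/B$. We compare the signal $\delta X$, under i.i.d.\ $N(0,1-\delta^2)$ errors, with the zero signal under i.i.d.\ $N(0,1)$ errors. By (S3) and \eqref{eq.lecam},
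\begin{equation}\label{eq.B}
R_0(\mc G)\ge(1-o(1))\,\frac{\omega^2}{2B^2},
\end{equation}
provided that the total variation distance tends to zero. Recall that $n\omega^{4k+4}\to0$.

First let the $X_i$ be i.i.d.\ from the Gauss quadrature law on the zeros of $H_{k+1}$, which has the first $2k+1$ normal moments. Lemma~\ref{lem.mom} gives \eqref{eq.B} with $B=2z_k$. Next, Proposition~\ref{pr.seq} with $d=2k+1$ and $\rho=\delta$ gives \eqref{eq.B} with $B=B_{2k+1}$. For $k\ge3$ we may thus take $c_k=\max\{1/2,\,2z_k^2/B_{2k+1}^2\}$. This tends to $1$ because $B_{2k+1}^2\sim8k$.

For $k=2$, let $V_j=[r^{-1/4}(s_j+\cdots+s_{j+r-1})]_1$, where the $s_j$ are independent uniform signs. This process is stationary, symmetric and $r$-dependent. It satisfies $|V_{j+1}-V_j|\le2r^{-1/4}$, and $|V_j|=1$ with probability tending to one as $r\to\infty$. Choose $a>0$ with $\ME\cosh(2aV_j)=2$. Then $\cosh(2a)\to2$, that is, $2\cosh a\to\sqrt6$.

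Given $V$, let the $X_j$ be independent and centered, with values $e^{aV_j}$ and $-e^{-aV_j}$. Their conditional variance is $1$, and their conditional fourth moment is $2\cosh(2aV_j)-1$. So the marginal law of $X_j$ is symmetric and has the first five normal moments. By Lemma~\ref{lem.mom}, Lemma~\ref{lem.env} applies with $\lambda=C\delta^3$, and the divergence of the marginal law of the data from $N(0,1)$ is $O(\delta^{12})$. Since $n\delta^{12}\to0$, \eqref{eq.B} holds with
\[
B=2\cosh a+2Lae^ar^{-1/4}.
\]
Letting $r\to\infty$ gives $B^2\to6$, hence $c_2=1$.

(b) Let $\Lambda=\log(\omega^{-2}\log n)$, so that $\Lambda\to\infty$ and $\Lambda=o(\log n)$. Put $k_\pm=\lfloor(1\pm\eta)\log n/(2\Lambda)\rfloor$. Then $k_\pm\to\infty$ and $k_\pm/\omega^2\to\infty$, and for each $C>0$,
\[
k_\pm\log(Ck_\pm/\omega^2)\sim\tfrac12(1\pm\eta)\log n .
\]
Proposition~\ref{pr.trend} applies with $k_-$ and gives $R_0(\mc G)\le(1+2\eta+o(1))\,\omega^2/(16k_-)$.

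For the lower bound use Proposition~\ref{pr.seq} with $d=2k_++1$ and $\rho=\delta=\omega/B_d$. We have $n\rho^{2d+2}\le n(\omega^2/k_+)^{2k_++2}\to0$, so \eqref{eq.B} gives $R_0(\mc G)\ge(1-o(1))\,\omega^2/(16k_+)$. Let $\eta\to0$.
\end{proof}

\section{Proofs of lemmas used in Appendix~\ref{app.A}}\label{app.B}

Below, $\phi$ is the standard normal density and $\mu_j(\pi)$ is the $j$th moment of a law $\pi$. Lemmas~\ref{lem.mom} and~\ref{lem.pair} are stated for unit noise variance. By rescaling they hold, with other constants, for variances bounded away from zero and infinity.

\begin{lemma}\label{lem.stoch}
Let the error law be in $\mc G$, and let $P(x)=\sum_{j\le2k}p_jx^j$. Suppose that the numbers $\theta_i'$ satisfy $|\theta_i|,|\theta_i'|\le C_0\sqrt k$ and $\av{|\theta_i-\theta_i'|}\le C_0n^{-1/2}$. Then
\[
e_P:=\sup_{0\le t\le3}\big|\av{P_{-t}(D_i)}-\av{P_{2\gamma_0-t}(\theta_i')}\big|
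\]
satisfies $\|e_P\|\le C^kn^{-1/2}\sum_j|p_j|k^{j/2}$, where $C$ depends only on $m$ and $C_0$.
\end{lemma}

\begin{proof}
For $r\le2k$ put $d_r=\av{D_i^r}-\av{\ME(\theta_i'+\sqrt{2\gamma_0}Z)^r}$. A normal variable with absolute mean at most $C_0\sqrt k$ and variance at most $2$ has $L^{4k}$ norm at most $C\sqrt k$. By finite dependence, the standard deviation of $d_r$ is at most $Cn^{-1/2}(C\sqrt k)^r$. By the mean value theorem, $|\ME d_r|\le r(C\sqrt k)^{r-1}C_0n^{-1/2}$. So $\|d_r\|\le C^kk^{r/2}n^{-1/2}$.

The difference inside the supremum equals
\[
\sum_jp_j\sum_{2l\le j}\binom j{2l}(2l-1)!!\,(-t)^l\,d_{j-2l}.
\]
The result follows from $(2l-1)!!\,t^l\le(6k)^l$ and $\sum_l\binom j{2l}\le4^k$.
\end{proof}

\begin{lemma}\label{lem.herm}
The polynomial \eqref{eq.herm} satisfies $P\le0$ on $[-\omega,\omega]$, and $P_t(x)\ge(2k-1)!!\,(t-v)^k$ for all $x\in\mathbb R$ and $t\ge v$.
\end{lemma}

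\begin{proof}
The first claim is clear. For the second, rescale so that $v=1$ and $\omega=z:=z_k$. The Christoffel--Darboux formula gives
\[
\frac{H_{k+1}(x)}{x\mp z}=\sum_{j=0}^k(\pm1)^{k-j}q_jH_j(x),\qquad q_j=\frac{k!\,H_j(z)}{j!\,H_k(z)}.
\]
The $q_j$ are positive, because $z$ exceeds every zero of $H_j$ for $j\le k$. Subtracting the two expansions shows that $P=z^{-1}\sum_{k-j\text{ odd}}q_jH_jH_{k+1}$.

From $H_j(x+Z)=\sum_l\binom jlx^{j-l}H_l(Z)$ we get
\[
\ME[H_j(x+Z)H_{k+1}(x+Z)]=\sum_l\binom jl\binom{k+1}l\,l!\,x^{j+k+1-2l}.
\]
So $P_1$ is even and monic with nonnegative coefficients, and $P_1(x)\ge x^{2k}$. For $t\ge1$ it follows that $P_t(x)\ge\ME(x+\sqrt{t-1}\,Z)^{2k}\ge(2k-1)!!\,(t-1)^k$.
\end{proof}

The next bound is standard; see \citet{CL} and \citet{WY}.

\begin{lemma}\label{lem.mom}
Let $\pi$ and $\pi'$ be compactly supported laws, each possibly convolved with a centered normal law of variance at most $1/4$. If $\pi'$ is symmetric, then
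\[
\chi^2(\pi*\phi\,\|\,\pi'*\phi)\le e^{\mu_2(\pi')/2}\sum_{j\ge1}\frac{\{\mu_j(\pi)-\mu_j(\pi')\}^2}{j!}.
\]
In particular, let $\pi$ and $\pi'$ be the laws of $\delta X$ and $\delta X'$, where $X$ is bounded, $X'$ is symmetric and either bounded or normal, and their first $d$ moments agree. Then the divergence is $O(\delta^{2d+2})$ as $\delta\to0$, with a constant depending only on $d$ and on the bounds or the variance.
\end{lemma}

\begin{proof}
The function $(\pi*\phi)/\phi$ is in $L^2(\phi)$, and its inner product with $H_j$ is $\mu_j(\pi)$. By Parseval's identity the series equals $\int(\pi*\phi-\pi'*\phi)^2/\phi$. For $U\sim\pi'$, symmetry and Jensen's inequality give $(\pi'*\phi)(y)/\phi(y)=\ME[\cosh(yU)e^{-U^2/2}]\ge e^{-\mu_2(\pi')/2}$. In the special case, the series is a convergent power series in $\delta^2$ with no terms below $\delta^{2d+2}$.
\end{proof}

\begin{lemma}\label{lem.pair}
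Let $k\ge1$ be an integer and $M\le M_0$, where $M_0\ge1$. There are symmetric laws $\nu_0,\nu_1$ on $[-M,M]$ with the following property. If $p\in[0,1]$, $pM^2\le1/4$, $\Delta=pM^2/k^2$ and $\pi_a=(1-p)\delta_0+p\nu_a$, then
\[
\chi^2\big(\pi_1*\phi\ \|\ \pi_0*N(0,\Delta)*\phi\big)\le C(pM^2)^4+p^2(CM^2/k)^{2k+2},
\]
where $C$ depends only on $M_0$.
\end{lemma}

\begin{proof}
By Markov's inequality, $|q'(0)|\le2k^2\max_{[0,1]}|q|$ for polynomials $q$ of degree at most $k$. The Hahn--Banach and Riesz theorems give a signed measure on $[0,1]$, of total variation at most $2$, that integrates each such $q$ to $q'(0)/k^2$. Its total mass is zero, so its positive and negative parts have the same mass, at most $1$.

Complete both parts to probability measures with an atom at $0$, and map $x$ to $\pm M\sqrt x$ with a uniform sign. This gives $\nu_1$ and $\nu_0$ with
\[
\mu_2(\nu_1)-\mu_2(\nu_0)=M^2/k^2,\qquad\mu_{2j}(\nu_1)=\mu_{2j}(\nu_0)\quad(2\le j\le k).
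\]
The laws $\pi_1$ and $\pi'=\pi_0*N(0,\Delta)$ are symmetric and have equal variances. For $j\ge2$, since $\Delta\le pM^2\le1/4$,
\begin{align*}
0\le\mu_{2j}(\pi')-\mu_{2j}(\pi_0)
&=(2j-1)!!\,\Delta^j+p\sum_{l=1}^{j-1}\binom{2j}{2l}(2l-1)!!\,\Delta^l\mu_{2j-2l}(\nu_0)\\
&\le16(pM^2)^2\,\ME(M_0+Z/2)^{2j}.
\end{align*}
The series $\sum_j\{\ME(M_0+Z/2)^{2j}\}^2/(2j)!$ converges, by the Parseval identity in the preceding proof. Finally, $|\mu_{2j}(\pi_1)-\mu_{2j}(\pi_0)|$ vanishes for $2\le j\le k$ and is at most $pM^{2j}$ for $j>k$, while
\[
\sum_{j>k}\frac{M^{4j}}{(2j)!}\le\frac{M^{4k+4}\cosh(M_0^2)}{(2k+2)!}\le(CM^2/k)^{2k+2}.
\]
Apply Lemma~\ref{lem.mom}.
\end{proof}

\begin{lemma}\label{lem.env}
Let $(V_j)$ be stationary and $r$-dependent. Given $V$, let $Y_1,\ldots,Y_N$ be independent with positive densities $q_{V_j}$. Put $\bar q=\ME q_{V_1}$ and $c(v)=\chi^2(q_v\|\bar q)^{1/2}$. Suppose that $\ME\prod_{j\in S}c(V_j)\le\lambda^{|S|}$ for every finite set $S$, and that $r\lambda^2\le1/2$. Then
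\[
\chi^2(Y\,\|\,\bar q^{\otimes N})\le\exp(2Nr\lambda^4)-1 .
\]
\end{lemma}

\begin{proof}
With $\psi_v=q_v/\bar q-1$, the likelihood ratio is $\sum_S\ME_V\prod_{j\in S}\psi_{V_j}(y_j)$. These terms are orthogonal under $\bar q^{\otimes N}$, because $\int\psi_v\bar q=0$. By Minkowski's inequality the term indexed by $S$ has norm at most $\lambda^{|S|}$. It vanishes if some $j\in S$ is at distance more than $r$ from the rest of $S$, because $\ME\psi_{V_j}(y)=0$ for every $y$.

Each remaining $S$ splits into maximal runs with consecutive gaps at most $r$, each having at least two points. There are at most $Nr^{l-1}$ runs of $l$ points. The second moment of the likelihood ratio is therefore at most $\exp(N\sum_{l\ge2}r^{l-1}\lambda^{2l})\le\exp(2Nr\lambda^4)$.
\end{proof}

\begin{lemma}\label{lem.rr}
For every polynomial $p$ on $\mathbb R$ of degree at most $d$, and every $a\ge x_0:=\sqrt{2d+2}$,
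\[
\int_{|x|>a}|p|\,\phi\le2(d+1)\,e^{-(a-x_0)}\int|p|\,\phi .
\]
\end{lemma}

\begin{proof}
Write $p\phi=\sum_{j\le d}\alpha_j\psi_j$, where $\psi_j$ are the Hermite functions, orthonormal in $L^2(\mathbb R)$. They satisfy $\psi_j''=(x^2-2j-1)\psi_j$ and $|\psi_j|\le\pi^{-1/4}<1$ \citep{Ind}. Hence $|\alpha_j|\le\int|p|\phi$.

For $x\ge x_0$ we have $x^2-2j-1\ge1$. The function $w=\pm\psi_j-e^{-(x-x_0)}$ is negative at $x_0$ and tends to zero at infinity. At a positive maximum in $(x_0,\infty)$ it would satisfy $w''\ge w>0$, which is impossible. By symmetry, $|\psi_j(x)|\le e^{-(|x|-x_0)}$ for $|x|\ge x_0$. Integrate and sum over $j$.
\end{proof}

\end{document}
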